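# A Zero–One Law for the Limits of Risk Ratios of Dominating Estimators in Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We consider $p$ independent copies of an estimation problem with weighted quadratic loss, and an estimator $\delta_0$ applied to each coordinate. The model is arbitrary, subject to four conditions: continuity, common null sets, decay at infinity and identifiability of mixtures. We prove that either $\delta_0$ is admissible in every dimension, or exact domination costs nothing in the limit. In the second case, any sequence of estimators can be replaced by one that dominates $\delta_0$ on the whole parameter space for all large $p$, with an extra risk $o(p)$ along tight parameter sequences. In particular, dominating estimators attain Robbins' Bayes envelope. Examples include normal means with known or unknown variances, Poisson means and gamma scales. We also find the exact exponential size of the set where a still smaller risk is possible, for parameters with finitely many values and for normal means on a sphere.*

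**Keywords:** *admissibility, Bayes envelope, compound decision problem, James-Stein estimator, risk ratio, superefficiency.*

## I. Introduction

C. Stein [26] discovered that $X\sim N_p(\theta,I_p)$ is an inadmissible estimator of $\theta$ when $p\ge3$. W. James and C. Stein [19] gave an explicit estimator $\delta_{JS}$ which dominates it. G. Casella and J.T. Hwang [9] measured the gain in large dimension: if $\|\theta\|^2/p\to c>0$, then
$$\frac{R(\delta_{JS},\theta)}{R(X,\theta)}\longrightarrow\frac{c}{1+c}.$$

A. Hamdaoui, N. Mezouar, D. Benmansour and D. Bouguenna [15] found the same limit for two families of estimators which dominate $\delta_{JS}$. They also treated an estimated variance, and asked about general classes of estimators and spherically symmetric models. Their estimators are orthogonally equivariant, and in that class the limit cannot be lowered (see R. Beran [1]). This leaves a more basic question, which makes sense in any model:

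*Which limits of risk ratios are compatible with exact domination of the usual estimator?*

Two lines of work bear on it. The first proves exact domination, one model at a time. L.D. Brown [5] treated location families, J.C.M. Peng [23] and H.M. Hudson [17] Poisson means, J.O. Berger [2] gamma scales, and J.O. Berger and M.E. Bock [3] normal means with unequal unknown variances. E.I. George [13] constructed minimax estimators of a normal mean which shrink towards several targets. S. Gutmann [14] showed that the Stein effect is absent from finite sample spaces.

The second line begins with H. Robbins [24] and J.F. Hannan and H. Robbins [16]. Its goal is the *Bayes envelope*, that is, the Bayes risk for the empirical distribution of the unknown parameters. L.D. Brown and E. Greenshtein [6] and W. Jiang and C.-H. Zhang [20] attain it for normal means; see [7] for Poisson means. The envelope can be far below the James-Stein limit. However, these guarantees carry remainder terms and do not give exact domination.

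In this paper we show that the first phenomenon implies an exact form of the second.

Firstly, we prove a zero–one law under the conditions (H1)–(H4) below. Suppose that a coordinatewise estimator can be improved in a single dimension, by however little. Then estimators which dominate it exactly can match any given sequence of estimators, and the Bayes envelope, up to $o(p)$ along tight parameter sequences. The proof needs no Stein identity, invariance or differentiability. To our knowledge, no such general implication appears in the literature.

Secondly, we determine on how large a set a still smaller limit can hold. For parameters with finitely many values, the exponent is the rate-distortion function of A.D. Wyner and J. Ziv [28]. For normal means on the sphere $\|\theta\|^2=cp$, a risk ratio at most $D$, with $0<D<c/(1+c)$, is possible on a proportion $\{D(1+c)/c\}^{p/2+o(p)}$ of the sphere, and on no more. Related questions of superefficiency are studied in [8] and, for tests, in [21].

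Section II fixes the model. Section III contains the main results, and Section IV gives examples, including a spherically symmetric model. Three lemmas are proved in the appendix.

## II. Preliminary

Let $\Theta$ be a locally compact separable metric space, and let $(P_t)_{t\in\Theta}$ be probabilities on a measurable space $\mathcal X$. We estimate $\gamma(t)\in\mathbb R^d$ with the loss
$$L(t,a)=w(t)\,|a-\gamma(t)|^2,\qquad w(t)>0 .$$
Let $\delta_0:\mathcal X\to\mathbb R^d$ be an estimator with finite risk $r(t)$.

In dimension $p$, the parameter is $\theta=(\theta_1,\dots,\theta_p)\in\Theta^p$ and the observations $X_i\sim P_{\theta_i}$ are independent. We also write $\delta_0$ for the estimator $(\delta_0(X_1),\dots,\delta_0(X_p))$. The risk and the gain of an estimator $\delta$ are
$$R(\delta,\theta)=E_\theta\sum_{i=1}^pL(\theta_i,\delta_i(X)),\qquad \Delta(\delta,\theta)=R(\delta_0,\theta)-R(\delta,\theta).$$

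Let $C_0(\Theta)$ be the space of continuous functions vanishing at infinity. We assume the following.

**(H1)** The map $t\mapsto P_t$ is continuous in total variation, and $w$, $\gamma$, $r$ are continuous.

**(H2)** There is a probability $\nu$ with $\nu\ll P_t$ for all $t$. If $r(t)>0$, then $P_{t'}\ll P_t$ for all $t'$.

**(H3)** There are measurable sets $C_1\subset C_2\subset\cdots$ with union $\mathcal X$, on each of which $\delta_0$ is bounded. For each $l$, the function
$$P_t(C_l)\{1+w(t)(1+|\gamma(t)|^2)\}$$
vanishes at infinity, and $P_t(C_l)^{\kappa}/w(t)$ is bounded for some integer $\kappa=\kappa(l)\ge1$.

**(H4)** The mixture $\int P_t\,dG(t)$ determines the probability $G$.

Condition (H2) holds when all the $P_t$ have the same null sets. Its wider form allows a Poisson mean equal to zero.

Let $G_\theta$ be the empirical distribution of $\theta_1,\dots,\theta_p$. The Bayes envelope is $b(G_\theta)$, where
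$$b(G)=\inf_f\int R(f,t)\,dG(t)$$
and $f$ runs over the estimators in dimension one.

A sequence $\theta=\theta^{(p)}\in\Theta^p$ is called **tight** if, for every $\varepsilon>0$, there is a compact set $K$ such that
$$\limsup_{p\to\infty}\frac1p\sum_{i:\,\theta_i\notin K}\{1+r(\theta_i)\}\le\varepsilon .$$
For normal means with $\delta_0(x)=x$, every sequence with $\|\theta\|^2/p$ bounded is tight.

Finally, fix $C=C_l$ and $\rho\ge\sup_C|\delta_0|$. An estimator $T$ is **$(C,\rho)$-local** if $T_i(x)=\delta_0(x_i)$ when $x_i\notin C$, and $|T_i(x)|\le\rho$ when $x_i\in C$. For such an estimator,
$$|L(\theta_i,\delta_0(X_i))-L(\theta_i,T_i(X))|\le\beta(\theta_i)1_C(X_i),\qquad \beta=w(\rho+|\gamma|)^2. \tag{2.1}$$
By (H1) and (H3), the function $\beta(t)P_t(C)$ belongs to $C_0(\Theta)$. We put $B=1+\sup_t\beta(t)P_t(C)$.

## III. Main results

**Theorem 1** *Assume (H1)–(H4). Exactly one of the following holds.*

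*(a) The estimator $\delta_0$ is admissible in every dimension.*

*(b) It is inadmissible in some dimension $k$. In this case, for any countable family of sequences of estimators $(T_p^j)_{p\ge1}$, $j=1,2,\dots$, there are estimators $\delta_p^*$ with the following properties.*

- *For all $p$ and all $\theta\in\Theta^p$, $R(\delta_p^*,\theta)\le R(\delta_0,\theta)$. The inequality is strict whenever $r(\theta_i)>0$ for at least $k$ indices.*
- *Along every tight sequence,*
$$\limsup_{p\to\infty}\frac{R(\delta_p^*,\theta)-R(T_p^j,\theta)}{p}\le0\quad\text{for every } j, \tag{3.1}$$
$$\limsup_{p\to\infty}\Big\{\frac{R(\delta_p^*,\theta)}p-b(G_\theta)\Big\}\le0. \tag{3.2}$$

In case (a), an estimator which is nowhere worse than $\delta_0$ has the same risk as $\delta_0$. In case (b), nothing but measurability is required of the $T_p^j$.

**Corollary 2** *In case (b), let $G$ be a probability with $0<\int r\,dG<\infty$. Along every tight sequence such that $G_\theta\to G$ weakly,*
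$$\limsup_{p\to\infty}\frac{R(\delta_p^*,\theta)}{R(\delta_0,\theta)}\le\frac{b(G)}{\int r\,dG}. \tag{3.3}$$
*If the $\theta_i$ are drawn independently from $G$, the ratio converges in probability to the right-hand side.*

This limit is optimal, since every estimator has average risk at least $p\,b(G)$ under $G^{\otimes p}$.

The proof has two parts. We first combine arbitrary local estimators with $\delta_0$, with an error $o(p)$ uniform on $\Theta^p$. We then use the inadmissibility in dimension $k$ to remove this error.

### 3.1. Combining arbitrary estimators

**Proposition 3** *Assume (H1)–(H4), and fix $C$, $\rho$ and $M$. There is a sequence $\varepsilon_p\to0$ such that, for any $(C,\rho)$-local estimators $T^1,\dots,T^M$ in dimension $p$, some $(C,\rho)$-local estimator $T$ satisfies*
$$R(T,\theta)\le\min_{j\le M}R(T^j,\theta)+\varepsilon_p\,p\qquad\text{for all }\theta\in\Theta^p .$$

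We weight the estimators exponentially by their estimated risks, as G. Leung and A.R. Barron [22] did for Gaussian projections. The difficulty is that $T^j_i$ may depend on the other coordinates in any way. We therefore hide a few coordinates from the estimators, too few for this to be detected.

**Proof.** Fix $\eta>0$ and an integer $m\ge2$, and let $p\ge m$. Lemma 9 gives a finite set $\mathcal U$ of functions, bounded by a constant $H$ and vanishing outside a set $C'\supset C$. Neither $H$ nor $C'$ depends on $m$.

*Construction.* Choose a uniform random subset $S$ of $m$ indices. Obtain $Y$ from $X$ by replacing each $X_i$ such that $i\in S$ and $X_i\in C'$ by an independent variable of law $\nu$. For $i\in S$, put
$$f_i^j(x)=T_i^j(Y_1,\dots,Y_{i-1},x,Y_{i+1},\dots,Y_p).$$
This is a local estimator in dimension one, determined by $Y_{-i}=(Y_h)_{h\ne i}$. Let $u_i^j$ be the first element of $\mathcal U$ such that
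$$\sup_t|E_tu_i^j-\Delta(f_i^j,t)|\le\eta. \tag{3.4}$$
This choice is measurable, because the supremum may be taken over a countable dense set. Put
$$v_i^j=u_i^j(X_i),\qquad \tau=m^{-1/2},\qquad \pi_i^j\propto\exp\Big(\tau\sum_{h\in S\setminus\{i\}}v_h^j\Big),\qquad\sum_j\pi_i^j=1 .$$
Define $T_i(X)$ as the mean of $\sum_j\pi_i^jf_i^j(X_i)$ over the auxiliary randomization, conditionally on $i\in S$. Then $T$ is local.

Write $\Gamma_i^j=L(\theta_i,\delta_0(X_i))-L(\theta_i,f_i^j(X_i))$. By convexity of the loss,
$$\Delta(T,\theta)\ge\frac pm\,E\sum_{i\in S}\sum_j\pi_i^j\Gamma_i^j. \tag{3.5}$$

*Replacing the gains by their estimates.* If $X_i\notin C'$, both $\Gamma_i^j$ and $v_i^j$ vanish. If $X_i\in C'$, then $X_i$ has been replaced in $Y$. On this event, $\pi_i^j$ coincides with a function of $X_{-i}$ and the auxiliary variables only. We may substitute this function for $\pi_i^j$ and integrate with respect to $X_i$. Then (3.4) gives, for $i\in S$,
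$$\Big|E\Big[\sum_j\pi_i^j(\Gamma_i^j-v_i^j)\,\Big|\,S\Big]\Big|\le\eta,\qquad \big|E[\Gamma_i^j-v_i^j\mid S]\big|\le\eta. \tag{3.6}$$

*A pointwise inequality.* Let $\pi^j\propto\exp(\tau\sum_{h\in S}v_h^j)$. Pass from $\pi_i$ to $\pi$ by adding $s\tau v_i^j$ to the exponent, for $0\le s\le1$. The derivative of the weighted mean of $v_i^j$ is $\tau$ times its weighted variance, hence at most $\tau H^2$.

The entropy of $\pi$ is at most $\log M$, so
$$\sum_j\pi^j\sum_{i\in S}v_i^j\ge\max_j\sum_{i\in S}v_i^j-\frac{\log M}\tau .$$
These two facts give
$$\sum_{i\in S}\sum_j\pi_i^jv_i^j\ge\max_j\sum_{i\in S}v_i^j-\sqrt m\,(\log M+H^2). \tag{3.7}$$
From (3.5)–(3.7), for every $j$,
$$\Delta(T,\theta)\ge\sum_{i=1}^pE[\Gamma_i^j\mid i\in S]-p\Big(2\eta+\frac{\log M+H^2}{\sqrt m}\Big).$$

*Return to the original data.* Given $i\in S$, the vector $Y_{-i}$ is independent of $X_i$. Thus
$$E[\Gamma_i^j\mid i\in S]=E[\Delta(f_i^j,\theta_i)\mid i\in S].$$
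The integrand on the right is a function of $Y_{-i}$, bounded by $B$. By Lemma 10, the law of $Y_{-i}$ is within $o(1)$ of that of $X_{-i}$ in total variation, uniformly in $\theta$ and $i$. Therefore
$$\Delta(T,\theta)\ge\Delta(T^j,\theta)-p\Big(2\eta+\frac{\log M+H^2}{\sqrt m}+o(1)\Big),$$
uniformly in $\theta$ and in the $T^j$. Take $\eta$ small, then $m$ large, then $p$ large. ■

### 3.2. From approximate to exact domination

Suppose that $\delta'$ dominates $\delta_0$ in dimension $k$. By the parallelogram identity, the midpoint $\delta''=(\delta'+\delta_0)/2$ satisfies
$$\Delta(\delta'',\theta)\ge\frac14\sum_{i=1}^kw(\theta_i)E_\theta|\delta'_i(X)-\delta_0(X_i)|^2,\qquad\theta\in\Theta^k.$$
The two risks differ somewhere. Hence there are $i_0$, $l_0$ and $a_0>0$ such that
$$\mathcal D=\{x\in C_{l_0}^k:\ |\delta'_{i_0}(x)-\delta_0(x_{i_0})|\ge a_0\}$$
has positive probability for some parameter.

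Put $F(\theta)=P_\theta(\mathcal D)$. This function is continuous by (H1), and positive on $\{r>0\}^k$ by (H2). With $\kappa=\kappa(l_0)$, condition (H3) gives
$$w(\theta_{i_0})\ge\text{const}\cdot P_{\theta_{i_0}}(C_{l_0})^\kappa\ge\text{const}\cdot F(\theta)^\kappa .$$
So $\Delta(\delta'',\theta)\ge\text{const}\cdot F(\theta)^{\kappa+1}$, with a positive constant.

In dimension $p\ge k$, a *tuple* means an ordered set of $k$ distinct indices. Let $q(\theta)$ be the average of $F(\theta_{i_1},\dots,\theta_{i_k})$ over all tuples. Apply $\delta''$ on $\lfloor p/k\rfloor$ disjoint tuples and $\delta_0$ on the remaining coordinates, and average over all choices of the tuples. By Jensen's inequality, the resulting estimator $\bar\delta_p$ satisfies
$$\Delta(\bar\delta_p,\theta)\ge c_0\,p\,q(\theta)^{\kappa+1}, \tag{3.8}$$
where $c_0>0$ does not depend on $p$ or $\theta$.

This gain may tend to zero arbitrarily fast at infinity, so it cannot directly absorb a uniform error. But $q(\theta)$ is the mean of an observable statistic. We use that statistic to switch the error off wherever the gain is too small.

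**Proposition 4** *Assume (H1)–(H3), and that $\delta_0$ is inadmissible in dimension $k$. Let $T_p$ be $(C,\rho)$-local estimators with $\Delta(T_p,\theta)\ge-\varepsilon_pp$ on $\Theta^p$, where $0\le\varepsilon_p\to0$. Let $0<\varepsilon<1$. For every large $p$, there is an estimator $\delta$ such that*
$$\Delta(\delta,\theta)\ge\tfrac12\varepsilon c_0\,p\,q(\theta)^{\kappa+1}\qquad\text{for all }\theta, \tag{3.9}$$
$$R(\delta,\theta)\le R(T_p,\theta)+\varepsilon\{p+R(\delta_0,\theta)\}\qquad\text{if }q(\theta)\ge2\varepsilon. \tag{3.10}$$

**Proof.** Write $q=q(\theta)$ and $T=T_p$. Let $V$ be the proportion of tuples whose observations lie in $\mathcal D$. Then $EV=q$. Two independent uniform tuples intersect with probability at most $k^2/p$, so $\operatorname{Var}V\le k^2/p$.

Define $V_i$ like $V$, but count the tuples containing $i$ as zero. Then $V_i$ is independent of $X_i$, and $0\le V-V_i\le k/p$. Put $\psi(v)=\min\{1,(v/\varepsilon-1)_+\}$ and
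$$T_i'=\delta_0(X_i)+\psi(V_i)\{T_i-\delta_0(X_i)\},\qquad \delta=\varepsilon\bar\delta_p+(1-\varepsilon)T'.$$
Let $\Gamma_i=L(\theta_i,\delta_0(X_i))-L(\theta_i,T_i)$. Convexity and (3.8) give
$$\Delta(\delta,\theta)\ge\varepsilon c_0pq^{\kappa+1}+(1-\varepsilon)W,\qquad W=\sum_iE[\psi(V_i)\Gamma_i]. \tag{3.11}$$

On the one hand, (2.1) and the independence of $V_i$ and $X_i$ give $W\ge-Bp\,P(V\ge\varepsilon)$. To bound this probability, put $N=\kappa+2$ and expand $V^N$ as an average over $N$ tuples. Let $V^\circ$ be the contribution of the pairwise disjoint tuples. Then
$$EV^\circ\le q^N,\qquad V^N\le V^\circ+N^2k^2/p.$$
For large $p$, the event $V\ge\varepsilon$ implies $V^\circ\ge\varepsilon^N/2$. Markov's inequality yields
$$W\ge-2Bp\,(q/\varepsilon)^{\kappa+2}.$$
With (3.11), this proves (3.9) when $q\le q_0=c_0\varepsilon^{\kappa+3}/(4B)$.

On the other hand, $E|\psi(V_i)-\psi(q)|\le2k/(\varepsilon\sqrt p)$. Using (2.1) and independence again,
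$$W\ge\psi(q)\Delta(T,\theta)-2Bk\sqrt p/\varepsilon. \tag{3.12}$$
Thus $W\ge-o(p)$ uniformly in $\theta$. This proves (3.9) for $q>q_0$ and large $p$.

If $q\ge2\varepsilon$, then $\psi(q)=1$. For large $p$, (3.11) and (3.12) give $\Delta(\delta,\theta)\ge(1-\varepsilon)\Delta(T,\theta)-\varepsilon p$. Since $\Delta(T,\theta)\le R(\delta_0,\theta)$, we obtain (3.10). ■

### 3.3. Proof of the zero–one law

**Proof of Theorem 1.** Suppose that (a) fails, so that $\delta_0$ is inadmissible in some dimension $k$. Let $\rho_l$ and $r_l$ be as in Lemma 8.

Fix $l\ge2$. By Lemma 8, replace $T_p^1,\dots,T_p^l$ by $(C_l,\rho_l)$-local estimators. Combine these and $\delta_0$ by Proposition 3. Because $\delta_0$ is among the candidates, Proposition 4 applies to the result. Take $\varepsilon=1/l$.

For all $p\ge p_l$, say, we obtain an estimator $\delta_{p,l}$ which satisfies (3.9). Moreover, if $q(\theta)\ge2/l$ and $j\le l$,
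$$\frac{R(\delta_{p,l},\theta)}p\le\frac{R(T_p^j,\theta)}p+\frac{3+\int r\,dG_\theta}{l}+\int r_l\,dG_\theta. \tag{3.13}$$

Choose $k\le p_2<p_3<\cdots$, and put $\delta_p^*=\delta_{p,l}$ for $p_l\le p<p_{l+1}$. Use $\bar\delta_p$ for $k\le p<p_2$, and $\delta_0$ for $p<k$. The first assertion of (b) follows from (3.8) and (3.9), since $q(\theta)>0$ when $k$ coordinates have positive risk.

Now take a tight sequence. The numbers $\int r\,dG_\theta$ are bounded, so it suffices to prove (3.1) along subsequences on which they converge. If their limit is zero, (3.1) follows from domination.

Otherwise $\int r\,dG_\theta\ge4a$ eventually, for some $a>0$. Choose a compact set $K$ whose complement eventually contributes at most $a$ to this integral. The compact set $K'=K\cap\{r\ge a\}$ then satisfies $G_\theta(K')\ge2a/\max_Kr$. As $F$ has a positive minimum on $K'^k$, we have $\liminf q(\theta)>0$. So (3.13) applies for all large $p$, with $l\to\infty$. Its last two terms tend to zero by Lemma 8, which proves (3.1).

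For (3.2), Lemma 9 gives a finite set $\mathcal F_l$ of estimators in dimension one whose risks approximate, uniformly within $1/l$, that of every $(C_l,\rho_l)$-local estimator. Lemma 8 with $p=1$ gives
$$\min_{f\in\mathcal F_l}\int R(f,t)\,dG_\theta(t)\le b(G_\theta)+\frac2l+\int r_l\,dG_\theta .$$
Before the construction, add to the family $(T^j_p)$ all the estimators of $\bigcup_l\mathcal F_l$, applied coordinatewise. Apply (3.1) to the members of $\mathcal F_l$, and let $l\to\infty$. ■

**Proof of Corollary 2.** Tightness and continuity give $\int r\,dG_\theta\to\int r\,dG$. If $f$ is local, then $\Delta(f,\cdot)\in C_0(\Theta)$, so
$$\int R(f,t)\,dG_\theta\to\int R(f,t)\,dG.$$
By Lemma 8, local estimators approach the infimum defining $b(G)$. Hence $\limsup b(G_\theta)\le b(G)$, and (3.3) follows from (3.2).

If the $\theta_i$ are independent with law $G$, then almost surely the sequence is tight and $G_\theta\to G$. The variables $Z_p=R(\delta_p^*,\theta)/p$ are uniformly integrable, being bounded by $p^{-1}\sum r(\theta_i)$. So $E(Z_p-b(G))_+\to0$. As $EZ_p\ge b(G)$, it follows that $Z_p\to b(G)$ in $L^1$. ■

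### 3.4. Where a smaller limit is possible

Theorem 1 also applies to estimators which beat the envelope at special parameters. We now count such parameters.

Let $G$ have finite support $A\subset\Theta$. For a prior $Q$ on $A$, let $H(Q)$ be its entropy and let $h(Q)=H(\theta_1\mid X_1)$. Both $h$ and $b$ are continuous on the simplex of priors. For $D\ge0$, put
$$\mathcal E(D)=h(G)-\max\Big\{\int h\,d\lambda:\ \int Q\,d\lambda(Q)=G,\ \int b\,d\lambda\le D\Big\},$$
where $\lambda$ runs over the probabilities on that simplex.

The constraint set is compact. It is not empty, since it contains the decomposition of $G$ into point masses. By Carathéodory's theorem, the maximum is attained by finitely many priors $Q_u$ with weights $\lambda_u$. If $U$ is the label of the prior, then $\mathcal E(D)=I(U;\theta_1\mid X_1)$. Thus $\mathcal E$ is the Wyner–Ziv function [28].

This function is finite and convex, hence continuous for $D>0$. It is positive for $D<b(G)$, because a label with $I(U;\theta_1\mid X_1)=0$ does not change the Bayes risk.

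Let $\Omega_p$ be the set of all rearrangements of a vector in $A^p$ whose empirical distribution $G_p$ tends to $G$.

**Theorem 5** *In case (b) of Theorem 1, for $0<D<b(G)$,*
$$\lim_{p\to\infty}\frac1p\log\ \sup_\delta\frac{\#\{\theta\in\Omega_p:R(\delta,\theta)\le pD\}}{\#\Omega_p}=-\mathcal E(D).$$
*The supremum may be taken over all estimators, or only over those which dominate $\delta_0$.*

**Proof.** We adapt the coding arguments of [28].

On the one hand, let $\Omega\subset\Omega_p$ be a nonempty set on which $R(\delta,\theta)\le pD$. Draw $\theta$ uniformly from $\Omega$, and let $Q_i$ be the law of $\theta_i$ given $X_{-i}$. Since $X_i$ and $X_{-i}$ are independent given $\theta_i$,
$$H(\theta_i\mid X)=Eh(Q_i),\qquad EL(\theta_i,\delta_i)\ge Eb(Q_i).$$
The average $\lambda_p$ of the laws of the $Q_i$ has barycentre $G_p$, and $\int b\,d\lambda_p\le D$. Subadditivity of entropy, together with subadditivity and concavity of mutual information for independent observations, gives
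$$\log\#\Omega=I(\theta;X)+H(\theta\mid X)\le p\{H(G_p)-h(G_p)\}+p\int h\,d\lambda_p .$$
Also $\log\#\Omega_p=pH(G)+o(p)$. Taking weak limit points of $\lambda_p$ proves the upper bound.

On the other hand, fix $0<D'<D$ and an optimal decomposition $(\lambda_u,Q_u)$ for $D'$. Let $f_u$ be a Bayes estimator for $Q_u$ with values in the convex hull of $\gamma(A)$. Its loss is bounded on $A$. Fix a small $\varepsilon>0$, and put $n=\lfloor(1-\varepsilon)p\rfloor$ and $I=I(U;X_1)$.

Draw a codebook of $\lceil e^{n(I-\varepsilon)}\rceil$ words of length $n$, with independent letters of law $(\lambda_u)$. Choose one word $(U_i)$ uniformly, and draw independent $\theta_i\sim Q_{U_i}$. By the random coding theorem for a memoryless channel [12], the index of this word can be recovered from $X$ with mean error probability tending to zero. Estimate $\gamma(\theta_i)$ by $f_{\hat U_i}(X_i)$, where $(\hat U_i)$ is the decoded word.

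For a given codebook, let $\Omega$ consist of those $\theta\in A^n$ at which this estimator has risk at most $n(D'+\varepsilon)$, and in which each $a\in A$ occurs at most $pG_p(a)$ times. By the law of large numbers and the boundedness of the loss, $P(\theta\in\Omega)\to1$. Hence
$$H(\theta\mid\text{codebook})\le\max_{\text{codebooks}}\log\#\Omega+o(n).$$
By Fano's inequality, the left-hand side is at least
$$n\{I-\varepsilon+H(\theta_1\mid U)\}-o(n)=n\{H(G)-\mathcal E(D')-\varepsilon\}-o(n).$$

Take a maximizing codebook. Complete each element of $\Omega$ to an element of $\Omega_p$, and estimate the added coordinates by a constant. On the resulting set, the risk is at most $p(D'+O(\varepsilon))$.

Apply Theorem 1 to this sequence of estimators. Every sequence in $A^p$ is tight, so (3.1) holds uniformly on $A^p$. For small $\varepsilon$ and large $p$, we obtain dominating estimators with risk at most $pD$ on the same set. Let $\varepsilon\to0$, and then $D'\to D$. ■

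For normal means on a sphere, the exponent is explicit. It equals the Gaussian rate-distortion function of A.D. Wyner [27].

**Theorem 6** *Let $X\sim N_p(\theta,I_p)$, and let $\omega_p$ be the uniform probability on the sphere $\|\theta\|^2=cp$, where $c>0$. For $0<D<c/(1+c)$,*
$$\lim_{p\to\infty}\frac1p\log\ \sup_\delta\ \omega_p\Big\{\theta:\frac{R(\delta,\theta)}{R(X,\theta)}\le D\Big\}=\frac12\log\frac{D(1+c)}c .$$
*The supremum may be taken over all estimators, or only over those which dominate $X$.*

**Proof.** We use the standard fact that a spherical cap of angular radius $\varphi\in(0,\pi/2)$ has normalized measure $(\sin\varphi)^{p+o(p)}$.

On the one hand, let $D<D_1<D_2<c/(1+c)$, and let $\varrho$ be the distance from $\theta$ to the line spanned by $X$. Then $\varrho^2/p\to c/(1+c)$ in probability, uniformly on the sphere. If $R(\delta,\theta)\le pD$, the event
$$\{\|\delta-\theta\|^2\le pD_1,\ \varrho^2\ge pD_2\}$$
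has probability at least $1-D/D_1-o(1)$.

Now draw $\theta$ from $\omega_p$. Given $X$ and $\langle\theta,X\rangle$, it is uniform on a sphere of radius $\varrho$ in a hyperplane. The event confines it to a cap with $\varphi<\pi/2$ and $\sin^2\varphi\le D_1/D_2$. Hence
$$\omega_p\{R(\delta,\theta)\le pD\}\le(D_1/D_2)^{p/2+o(p)}.$$
Letting $D_1\to D$ and $D_2\to c/(1+c)$ proves the upper bound.

On the other hand, choose $a\in(0,c)$ and $\varepsilon>0$ with $a/(1+a)+\varepsilon<D$. Draw
$$M=\big\lceil\{(1+c)/(1+a)\}^{p/2}e^{-\varepsilon p}\big\rceil$$
independent uniform centres on the sphere $\|z\|^2=(c-a)p$. Let $\hat z$ be the centre maximizing $\langle z,X\rangle$. Let $T$ be the projection of $\hat z+a(X-\hat z)/(1+a)$ on the ball of radius $\sqrt{cp}$.

Fix $\theta$ on the sphere. Call a centre *near* if $\|z-\theta\|^2\le ap$, that is, if $\langle z,\theta\rangle\ge(c-a)p$. This has probability $\alpha_p=(a/c)^{p/2+o(p)}$. Since $M\alpha_p\to0$, exactly one centre is near with probability $(1-o(1))M\alpha_p$. We condition on this event.

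With probability tending to one, the squared sine of the acute angle between the near centre and $X$ is at most $(1+a)/(1+c)+o(1)$. A union bound over the other centres then shows that $\hat z$ is the near centre with probability tending to one.

With the near centre in place of $\hat z$, the risk is at most $pa/(1+a)$. The loss of $T$ never exceeds $4cp$. By Markov's inequality,
$$R(T,\theta)\le p\{a/(1+a)+\varepsilon\}$$
with conditional probability tending to one. By Fubini's theorem, some choice of centres gives this bound on a set of measure at least $(1-o(1))M\alpha_p$.

Every sequence on these spheres is tight, and the normal model is in case (b) by Example 1 below. So Theorem 1 gives dominating estimators with risk at most $pD$ on that set, for large $p$. Let $\varepsilon\to0$ and $a/(1+a)\to D$. ■

## IV. Examples

In Examples 1–5, conditions (H1) and (H2) are immediate. Condition (H4) follows from uniqueness for Fourier or Laplace transforms. Unless otherwise stated, $w=1$.

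**Example 1: normal means.** Let $P_t=N(t,1)$, $\gamma(t)=t$ and $\delta_0(x)=x$. Condition (H3) holds with $C_l=[-l,l]$, and $k=3$ by [26]. Suppose that $\|\theta\|^2/p\to c$ and $G_\theta\to G$. Then
$$\limsup\frac{R(\delta_p^*,\theta)}{R(X,\theta)}\le b(G)\le\frac c{1+c}.$$
The second inequality follows by comparison with linear estimators, and is strict unless $G=N(0,c)$.

**Example 2: unknown unequal variances.** Let $t=(\mu,\sigma)\in\mathbb R\times(0,\infty)$. Each coordinate provides independent $X\sim N(\mu,\sigma^2)$ and $S^2\sim\sigma^2\chi_n^2$, with $n\ge3$ fixed. We estimate $\mu$ by $\delta_0=X$.

Take $C_l=[-l,l]\times[1/l,l]$. We have $\mu^2P(|X|\le l)\le2l^2+2\sigma^2$. The probability $P(1/l\le S^2\le l)$ is $O(\sigma^{-n})$ as $\sigma\to\infty$, and tends to zero as $\sigma\to0$. With the normal tail bound for $\sigma$ in a compact set, this gives (H3).

By [3], $\delta_0$ is inadmissible when $k>2E\max_{i\le k}(n/\chi^2_{n,i})$, where the chi-square variables are independent. Since $1/\chi_n^2$ is integrable, this expectation is $o(k)$. So case (b) holds.

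**Example 3: Poisson means.** Let $\Theta=[0,\infty)$, $\gamma(t)=t$ and $\delta_0(x)=x$. Take $C_l=\{0,\dots,l\}$, and let $\nu$ be the point mass at zero. Case (b) holds with $k=3$ by [23, 17]. Every sequence with $\|\theta\|^2/p$ bounded is tight.

**Example 4: gamma scales.** Let $X$ have known shape $\alpha$ and scale $t>0$. Take $\gamma(t)=t$, $w(t)=t^{-2}$ and $\delta_0(x)=x/(\alpha+1)$. For $C_l=[1/l,l]$, the probability $P_t(C_l)$ is $O(t^{-\alpha})$ at infinity and exponentially small at zero. So (H3) holds with $\kappa\ge2/\alpha$. Case (b) holds with $k=3$ by [2].

**Example 5: location families.** Let $X=t+Z$, $\gamma(t)=t$ and $\delta_0(x)=x$. Suppose that $Z$ has a known positive density, mean zero, a finite fourth moment and a characteristic function without zeros. Laplace and logistic errors are examples. Condition (H3) holds with $C_l=[-l,l]$, and case (b) holds with $k=3$ by [19, 5].

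Example 2 answers the question of [15] for replicated observations whose errors form a scale mixture of normal vectors. By I.J. Schoenberg's theorem [25], these mixtures are, apart from an atom at zero, the spherically symmetric laws which extend to every dimension.

**Corollary 7** *Let $Y_{ij}=\mu_i+\sigma\sqrt{n+1}\,Z_{ij}$ for $i\le p$ and $j\le n+1$, with $n\ge3$ fixed. Suppose that the $Z_{ij}$ are independent standard normal variables, and that $\sigma>0$ is independent of them with $E\sigma^2<\infty$. There are estimators, not depending on the law of $\sigma$, with the following properties.*

- *For all $p\ge k$, where $k$ depends only on $n$, their risk is strictly smaller than that of the vector $X$ of group means, for every $\mu$ and every law of $\sigma$.*
- *If the law of $\sigma$ is fixed, $\|\mu\|^2/p\to c$ and $G_\mu\to G$, then*
$$\limsup\frac{R(\delta_p^*,\mu)}{R(X,\mu)}\le\frac{E\,b_\sigma(G)}{E\sigma^2}\le\frac{E\{c\sigma^2/(c+\sigma^2)\}}{E\sigma^2},$$
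*where $b_\sigma(G)$ is the Bayes risk under $N(0,\sigma^2)$ noise.*

**Proof.** Given $\sigma$, the group means and the normalized sums of squares follow Example 2. Apply Theorem 1 and Corollary 2 conditionally on $\sigma$. The conditional risk is at most $p\sigma^2$, so Fatou's lemma gives the first inequality. The second follows by comparison with linear estimators. ■

**Remarks.** Case (a) does occur. Suppose that the $P_t$ have the same null sets, and that $\delta_0$ is a proper Bayes estimator with finite Bayes risk. Then $\delta_0$ is the unique Bayes estimator for the product prior, so it is admissible in every dimension.

Condition (H3) cannot be dropped. Take Poisson means on $(0,\infty)$, with $w(t)=1/t$ and $\delta_0(x)=x$. The other three conditions hold, and $\delta_0$ is inadmissible for $p\ge2$ by [10]. Letting $\theta_i\to0$ shows that a dominating estimator has $\delta_i=0$ whenever $X_i=0$. Its risk at $(1,\dots,1)$ is therefore at least $p/e$, whereas the envelope is zero there.

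## V. Appendix

**Lemma 8** *Put $r_l(t)=E_t[L(t,\delta_0(X))1_{\{X\notin C_l\}}]$. For each $l$, there is $\rho_l$ such that every estimator $T$, in any dimension, can be replaced by a $(C_l,\rho_l)$-local estimator $\tilde T$ with*
$$R(\tilde T,\theta)\le R(T,\theta)+\frac pl+\sum_{i=1}^pr_l(\theta_i)\qquad\text{for all }\theta.$$
*The functions $r_l$ decrease to zero. Along every tight sequence, $\lim_l\limsup_p\int r_l\,dG_\theta=0$.*

This truncation is in the spirit of the limited translation estimators of B. Efron and C. Morris [11].

**Proof.** By (H3), $4w(t)|\gamma(t)|^2P_t(C_l)\le1/l$ outside a compact set. Choose $\rho_l$ larger than $|\gamma|$ on that set and than $|\delta_0|$ on $C_l$. When $X_i\in C_l$, let $\tilde T_i$ be the projection of $T_i$ on the ball of radius $\rho_l$. Otherwise put $\tilde T_i=\delta_0(X_i)$.

If $|\gamma(\theta_i)|\le\rho_l$, the projection does not increase the loss. If not, the loss after projection is at most $4w(\theta_i)|\gamma(\theta_i)|^2$, which contributes at most $1/l$ to the risk. This proves the inequality.

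By (H1), the $r_l$ are continuous. They decrease to zero pointwise, hence uniformly on compact sets by Dini's theorem. Since $r_l\le r$, tightness gives the last assertion. ■

**Lemma 9** *Fix $C$ and $\rho$. The gains $\Delta(f,\cdot)$ of the $(C,\rho)$-local estimators in dimension one form a totally bounded subset of $C_0(\Theta)$.*

*For each $\eta>0$, there are a set $C'=C_{l'}\supset C$ and a finite set $\mathcal U$ of bounded measurable functions vanishing outside $C'$, such that each such $f$ admits $u\in\mathcal U$ with*
$$\sup_t|E_tu-\Delta(f,t)|\le\eta.$$

The link between identifiability and density in $C_0$ is classical; see J.R. Blum and V. Susarla [4].

**Proof.** We have
$$\Delta(f,t)=w(t)\int_C(|\delta_0|^2-|f|^2)\,dP_t-2w(t)\Big\langle\gamma(t),\int_C(\delta_0-f)\,dP_t\Big\rangle .$$
The integrands are uniformly bounded, so these functions are equicontinuous by (H1). Their absolute values are at most $\beta(t)P_t(C)$, which vanishes at infinity. The Arzelà–Ascoli theorem gives total boundedness.

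Consider the functions $t\mapsto E_tu$, where $u$ is bounded and vanishes outside some $C_l$. They form a subspace of $C_0(\Theta)$. If a finite signed measure $\xi$ annihilates this subspace, then $\int P_t\,d\xi(t)=0$. The positive and negative parts of $\xi$ thus have the same mass and the same mixture, so $\xi=0$ by (H4). By the Hahn–Banach and Riesz theorems, the subspace is dense. It remains to approximate, within $\eta/2$, each element of a finite $\eta/2$-net of the gains. ■

**Lemma 10** *Fix $C'=C_{l'}$ and $m\ge1$. Let $S$ be a uniform random subset of $m$ indices. Obtain $Y$ from $X$ by replacing each $X_i$ with $i\in S$ and $X_i\in C'$ by an independent variable of law $\nu$. Then the total variation distance between the laws of $Y$ and $X$ tends to zero as $p\to\infty$, uniformly on $\Theta^p$.*

**Proof.** We use the truncated second moment method of signal detection [18]. A selected coordinate has law
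$$P'_t=P_t(\,\cdot\setminus C')+P_t(C')\nu,$$
and $P'_t\ll P_t$ by (H2). For $a>0$, the measure $(P'_t-(a+1)P_t)_+$ has mass at most
$$e_a(t)=P_t(C')\,(\nu-aP_t)_+(\mathcal X).$$
The functions $e_a$ belong to $C_0(\Theta)$ and decrease to zero as $a\to\infty$. By Dini's theorem, for any $\eta>0$ we may choose $a$ with $\sup e_a\le\eta$.

Put $\ell_i=(dP'_{\theta_i}/dP_{\theta_i})(X_i)$ and $\ell_i'=\min(\ell_i,a+1)$. Then $E\ell_i=1$ and $E\ell_i'\ge1-\eta$. The likelihood ratio of the two laws is the average $\Lambda$ of $\prod_{i\in S}\ell_i$ over $S$. Define $\Lambda'$ in the same way from the $\ell_i'$. We have
$$\Lambda'\le\Lambda,\qquad E\Lambda=1,\qquad E\Lambda'\ge1-m\eta.$$
Products over disjoint sets are independent, so $\operatorname{Var}\Lambda'\le(a+1)^{2m}m^2/p$. Therefore
$$E|\Lambda-1|\le2m\eta+m(a+1)^m/\sqrt p .$$
Let $p\to\infty$, and then $\eta\to0$. ■

## VI. Conclusion

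The limit $c/(1+c)$ of [9] and [15] is not imposed by domination of the maximum likelihood estimator. Under (H1)–(H4), a single improvement in a single dimension makes exact domination compatible with every asymptotic performance along tight sequences, including the Bayes envelope. Theorems 5 and 6 show that, in their settings, domination does not even change the exponential size of the largest set of superefficiency.

Theorem 1 gives no rate for its $o(p)$ term, and its estimators are not designed for computation. It also takes the inadmissibility in one dimension as an input. Finding rates in particular models, and a general criterion which decides between (a) and (b), are natural next problems.
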